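# Asymptotically Optimal Feedback Bandwidth for Ranking in Twitter-like Forums

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many reviews per item a forum needs so that each rank r is estimated within r(1 ± ε) with probability 1 − δ. Das Sarma, Das Sarma, Gollapudi and Panigrahy showed that a bounded number of pairwise comparisons per item suffices for normal scores, given reference items at prescribed percentiles. We allow independent scores from any known continuous density with nondecreasing hazard rate. We also allow any known, suitably smooth comparison model that is most informative between equal items, including the probit and logistic models. For this class we give a necessary and sufficient condition for bounded cost. When the condition holds, we determine the optimal cost as the number of items grows and then ε → 0. It is (1 + o(1)) z²H/(2I₀ε²) comparisons per item, where z is the two-sided normal quantile of δ, H is the mean squared hazard rate, and I₀ is the Fisher information of an even comparison. Our mechanism needs no reference items. In the same limit, thumb ratings cost at least twice as much.

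**Keywords:** Ranking mechanisms, comparisons, thumb-based ranking, feedback bandwidth, hazard rate

## 1. INTRODUCTION

A forum can rank its posts only as well as its readers review them, and reviews are scarce. The designer therefore needs to know how many reviews each *item* will consume. Mistakes near the top matter most, so a natural goal is to estimate the rank r of an item to within εr.

Das Sarma et al. [3] introduced this problem. They showed that thumb ratings can require unboundedly many reviews per item. Their main positive result (Theorem 5.3 of [3]) is that a bounded number of pairwise comparisons per item is enough when both the scores and the comparison noise are normal. That result leaves three things open. (1) It treats one score distribution. (2) Its algorithm tests items against reference items of prescribed percentile ranks, which are taken as given. (3) It does not say what the best possible cost is.

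In this paper we address all three for scores with nondecreasing hazard rate. We characterize the distributions that admit bounded cost, and for each of them we find the optimal cost for small ε, including the leading constant. The optimal mechanism has a familiar form. Most items play a short qualifying round and then a league against items with the same record, while a knockout tournament resolves the top of the ranking.

### Contributions and Outline

Section 2 defines accuracy and cost. Section 3 states the assumptions on scores and reviews under which all of our results hold. Our contributions are:

1. A tail condition (T) that is necessary and sufficient for bounded cost with comparisons (Theorems 4.2 and 4.3). It holds for normal, logistic and exponential scores, and fails for uniform scores.
2. Under (T), a mechanism without reference items whose cost is (1 + o(1)) z²H/(2I₀ε²) as n → ∞ and then ε → 0, together with a matching lower bound for all adaptive mechanisms (Theorems 4.3 and 4.2).
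3. A lower bound for thumbs that is at least twice this value, and an extension of the impossibility result of [3] to its boundary case (Theorem 4.1).

Proofs are collected in Section 5. Section 6 discusses related work, and Section 7 concludes.

## 2. DESIRABLE PROPERTIES

A *mechanism* receives n items, requests reviews adaptively, and outputs a real-valued rank estimate r̂ᵢ for each item i. It may be randomized. It knows n and the probability models of Section 3, but not the scores. We make two of the properties proposed in [3] precise.

1. **Ranking Accuracy:** A mechanism is *(ε, δ)-accurate* if, for every r ∈ {1, …, n}, the item of true rank r receives an estimate in [(1 − ε)r, (1 + ε)r] with probability at least 1 − δ. The probability is over scores, reviews and internal randomness. The guarantee applies to each rank separately, including rank 1.
2. **Review Feedback Bandwidth:** The *bandwidth* is the expected number of reviews divided by n.

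Let μₙ(ε, δ) be the infimum of the bandwidth over (ε, δ)-accurate comparison-based mechanisms. Write μ⁻(ε, δ) and μ⁺(ε, δ) for its lower and upper limits as n → ∞. Throughout, ε, δ ∈ (0, 1), Φ is the standard normal distribution function, and z = Φ⁻¹(1 − δ/2).

## 3. PRELIMINARIES

### 3.1 Probability Models

**Score Distribution:** The scores X₁, …, Xₙ are independent with density g, which is positive and continuous on an open interval and zero elsewhere. Let Ḡ(x) = P(X₁ > x), and let Q be its inverse on (0, 1). The *percentile* Uᵢ = Ḡ(Xᵢ) is uniform, and better items have smaller percentiles. The hazard rate at percentile s is λ(s) = g(Q(s))/s.

We assume that the hazard rate is nondecreasing in the score, that is, λ is nonincreasing. This holds for every log-concave density. Since Q′(s) = −1/(sλ(s)),

$$\frac{\log(s'/s)}{\lambda(s)}\le Q(s)-Q(s')\le\frac{\log(s'/s)}{\lambda(s')}\qquad(s<s'). \tag{1}$$

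Put H = ∫₀¹ λ(s)² ds.

**Rating Items:** As in [3], an item of score x beats an item of score y with probability f(x − y), and receives a thumbs-up with probability f(x). Reviews are independent given the scores. We assume that:

- f takes values in (0, 1), f′ > 0, and f(−u) = 1 − f(u);
- ℓ = log f has a bounded and uniformly continuous second derivative;
- the Fisher information I(u) = f′(u)²/(f(u)f(−u)) is at most I₀ := I(0) = 4f′(0)².

We write Λ = sup |ℓ″|. The logistic function satisfies these assumptions, and so does f(u) = Φ(αu). For the latter, ℓ″ has finite limits at ±∞, and I ≤ I₀ amounts to (2Φ(u) − 1)² ≤ 1 − e^{−u²}. This inequality compares the normal measure of a square with that of its circumscribed disc.

### 3.2 The tail condition

Let q_j = Q(2^{−j}) for j ≥ 1. We say that g satisfies **condition (T)** if there are numbers T_j ≥ 0 with

$$\sum_{j\ge1}2^{-j}T_j<\infty\qquad\text{and}\qquad \sup_J\sum_{1\le j<J}e^{-T_j(q_J-q_j)^2}<\infty .$$

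Think of T_j as the number of reviews given to an item at percentile 2^{−j}. The first requirement bounds the total cost. The second controls the chance that a much better item is mistaken for one at any of the lower levels. The condition does not involve f, and it is usually easy to check.

**PROPOSITION 3.1.** *If ∫₀¹ λ(s)² log log(eᵉ/s) ds < ∞, then (T) holds. If (T) holds, then H < ∞. There is a density with nondecreasing hazard rate for which H < ∞ but (T) fails.* □

Thus (T) holds for normal scores, where λ(s) = O(√log(1/s)), and for logistic and exponential scores, where λ is bounded. For Ḡ(x) = (1 − x)ᵇ on (0, 1) we have λ(s) = b s^{−1/b}, so (T) holds exactly when b > 2.

## 4. SCHEDULING ITEMS FOR REVIEW

We give the negative results first, for thumbs in Section 4.1 and for comparisons in Section 4.2. Section 4.3 presents the mechanism and the main theorem.

### 4.1 Thumb-based algorithm

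Define μ⁻_th like μ⁻, but for mechanisms that use thumb ratings.

**THEOREM 4.1.** *For every δ,*

$$\liminf_{\varepsilon\to0}\varepsilon^2\mu^-_{\rm th}(\varepsilon,\delta)\ \ge\ z^2\int_0^1\frac{\lambda(s)^2}{I(Q(s))}\,ds\ \ge\ \frac{z^2H}{I_0}.$$

*If g is standard normal and f(u) = Φ(αu) with α ≥ 1, then μ⁻_th(ε, δ) = ∞ for every ε and every δ < 1/2.* □

In this normalization, Theorem 5.1 of [3] covers α > 1.

### 4.2 Limits of pairwise comparisons

**THEOREM 4.2.** *(a) If (T) fails, then μₙ(ε, δ) → ∞ for all ε and δ.*

*(b) For every δ, liminf_{ε→0} ε²μ⁻(ε, δ) ≥ z²H/(2I₀).* □

Intuitively, an item at percentile s must have its score located to within about ε/λ(s). This takes z²λ(s)²/(I₀ε²) reviews, and one comparison serves two items. The proof shows that adaptive stopping and adaptive choice of opponents cannot improve on this count.

### 4.3 Comparison-based ranking algorithm

#### 4.3.1 Reviewing Mechanism

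The mechanism has a slack parameter κ > 0 and a cutoff η ≤ 1/64. The constants k, M, A, B, v₀ and d_* below are chosen in the proof and, except for d_*, do not depend on n. We call a comparison a *game*. Let

$$\psi(s)=\int_0^1 f(Q(s)-Q(t))\,dt$$

be the probability that an item at percentile s beats a random item. The inverse of a decreasing function on (0, 1) is taken to be 0 above its range and 1 below it.

**League:** Split the items into blocks, each an array with k + 1 rows and M columns. Each column plays a round robin. Let Wᵢ be the number of wins of item i, and put s_w = ψ⁻¹(w/k). An item with Wᵢ = w is treated in one of three ways.

- If s_w < 2η, it is *promoted*.
- If s_w > 1 − 2η, it is *low*. It plays d = ⌈B/ε²⌉ distinct other items of its row, fixed in advance. If it wins Vᵢ of these games, set ŝᵢ = ψ⁻¹(Vᵢ/d).
- Otherwise it is *middle*. The items of its row with w wins are split at random into divisions of size D_w + 1, with at most D_w left over, where

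$$D_w=\Big\lceil\frac{(1+\kappa)z^2\lambda(s_w)^2}{I_0\varepsilon^2}\Big\rceil .$$

Each division plays a round robin. If i wins Vᵢ of these games, set ŝᵢ = ψ_w⁻¹(Vᵢ/D_w), where

$$\psi_w(s)=\int f(Q(s)-Q(t))\,\pi_w(dt),\qquad \pi_w(dt)\propto\psi(t)^w(1-\psi(t))^{k-w}\,dt .$$

Items left outside a block or a division get arbitrary estimates.

**Knockout:** This runs separately on all n items. Put n_j = ⌊n/2^j⌋ and λ_j = λ(2^{−j−11}). Let j* be the first index with n_{j*} < 1024v₀, and let S₀ contain all items. In round j < j*, each member of S_j plays

$$d_j=\big\lceil A\,(T_{j+9}+\lambda_j^2+\log(j+2))\log(1/\varepsilon)\big\rceil+\big\lceil A\lambda_j^2/\varepsilon^2\big\rceil\cdot\mathbf 1\{2^{-j}\le2^{11}\eta\}$$

games against independent uniformly random members of S_j. A game against itself is a fair coin, and an item is credited only for the games it initiates. Sorting by wins gives each member a position P_j(i). The first n_{j+1} members form S_{j+1}.

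In round j*, each pair plays an odd number d_* of games. Here P_{j*}(i) is one plus the number of members that win a majority against i. The knockout estimate of i is P_j(i) for the first j < j* with P_j(i) > n_j/64, or P_{j*}(i) if there is no such j.

**Output:** Promoted items receive their knockout estimate. All others receive nŝᵢ.

#### 4.3.2 Theoretical Guarantee

**THEOREM 4.3.** *Under the assumptions of Section 3.1, μ⁺(ε, δ) is finite if and only if (T) holds, whatever the values of ε and δ. If (T) holds, then for every δ,*

$$\lim_{\varepsilon\to0}\varepsilon^2\mu^-(\varepsilon,\delta)=\lim_{\varepsilon\to0}\varepsilon^2\mu^+(\varepsilon,\delta)=\frac{z^2H}{2I_0}.$$

*The mechanism of Section 4.3.1 approaches this value as κ and η tend to 0.* □

In the setting of [3], g is standard normal and f(u) = Φ(αu). The optimal bandwidth is then (1 + o(1)) πz²H/(4α²ε²), where numerically H ≈ 1.19. In particular, the cost at fixed confidence has order 1/ε². The estimate O(1/log(1 + ε)) in the proof in [3] suppresses the dependence of each individual test on ε.

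## 5. PROOFS

Unless stated otherwise, c and C are positive constants that depend only on f, g and the sequence (T_j). We write kl(p, p′) for the relative entropy between two coins.

**Proof of Proposition 3.1:** For the first claim, take T_j = 2λ(2^{−j−1})² log(j + 1)/(log 2)². By (1), the j-th exponential in (T) is at most (j + 1)⁻². Since λ is monotone, Σ2^{−j}T_j is at most a constant times the stated integral.

For the second claim, let the integer L exceed e times the supremum in (T). For each m ≥ 1, some j ∈ [m, m + L) then has T_j(q_{m+L} − q_j)² ≥ 1. By (1), q_{m+L} − q_j ≤ L/λ(2^{−m}). Hence λ(2^{−m})² ≤ L² Σ_{m≤j<m+L} T_j, and so H ≤ Σ_m 2^{−m}λ(2^{−m})² < ∞.

For the third claim, let λ(s)² = 1/(s log(1/s)(log log(1/s))²) for small s, and let λ be constant thereafter. The relation Q′ = −1/(sλ) defines an admissible density with H < ∞. The numbers 1/λ(2^{−j}) decay geometrically, so (1) gives (q_J − q_j)² ≤ C/λ(2^{−j})². Suppose (T) holds, and put t_j = T_j/λ(2^{−j})². Then

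$$\sum_{j\ge2}\Big(\frac{t_j}{j\log^2 j}+e^{-Ct_j}\Big)<\infty .$$

If Ct_j ≥ log j, the first term is at least 1/(Cj log j). Otherwise the second term exceeds 1/j. The series therefore diverges, a contradiction. □

### 5.1 Lower bounds

Let i be a uniformly random item, R its true rank, and N the number of reviews involving it. Then E N is twice the bandwidth for comparisons, and equals the bandwidth for thumbs. Fix 0 < s₁ < s₂ < 1 and let 𝓑 = {Uᵢ ∈ [s₁, s₂]}. We have R/n − Uᵢ = O_P(n^{−1/2}), so 𝓑 and {R/n ∈ [s₁, s₂]} differ by probability o(1). Accuracy therefore gives

$$P\big(|\hat r_i-R|\le\varepsilon R\ \big|\ \mathcal B\big)\ge1-\delta-o(1). \tag{2}$$

**LEMMA 5.1.** *Consider a sequence of (ε, δ)-accurate mechanisms with ε → 0, nε² → ∞ and bandwidth O(ε⁻²). Suppose that, on 𝓑, every possible review of item i has Fisher information at most I_\*. Then liminf ε² E[N | 𝓑] ≥ z²λ(s₂)²/I_\*.*

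**Proof:** All probabilities are conditional on 𝓑, so E N = O(ε⁻²). Fix κ > 0 and D > 1, and put

$$\xi=(1+\kappa)\varepsilon/\lambda(s_2),\qquad\rho=D\xi,\qquad\hat x=Q(\hat r_i/n),$$

with x̂ arbitrary if r̂ᵢ/n ∉ (0, 1). By (1), (2) and nε² → ∞, the event 𝓐 = {|x̂ − Xᵢ| ≤ ξ} has probability at least 1 − δ − o(1).

Let 𝓕 be generated by i, the other scores, the internal randomness and all review outcomes. Given 𝓕, the density of Xᵢ on Y = [Q(s₂), Q(s₁)] is proportional to g(x)e^{𝓛(x)}, where

$$\mathcal L(x)=\sum_{t\le N}\ell(\sigma_t(x-y_t)).$$

Here y_t is the score of the t-th opponent (0 for a thumb), and σ_t = ±1 is the outcome.

Each term of −𝓛″(Xᵢ) is at most Λ in absolute value. Its mean, given all scores and the past, is I(Xᵢ − y_t) ≤ I_*. The centered terms form a martingale whose stopped sum has variance at most Λ² E N = O(ε⁻²). Thus −𝓛″(Xᵢ) ≤ I_*N + O_P(1/ε). By uniform continuity of ℓ″, the value of 𝓛″ within distance 2ρ of Xᵢ differs from 𝓛″(Xᵢ) by at most o(1)·N = o_P(ε⁻²).

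Put K = I_*N + κ/ξ². Let 𝓖 ∈ 𝓕 be the event that [x̂ − ρ, x̂ + ρ] ⊂ Y and −𝓛″ ≤ K on this interval. The preceding estimates, and the fact that Xᵢ is within 2ρ of an end of Y with probability o(1), give P(𝓐 ∖ 𝓖) = o(1).

On 𝓖, the function u ↦ exp(𝓛(x̂ + u) + Ku²/2) is convex on [−ρ, ρ]. Its even part is therefore nondecreasing on [0, ρ]. Writing Ψ(v) = 2Φ(√v) − 1, we obtain

$$\frac{\int_{-\xi}^{\xi}e^{\mathcal L(\hat x+u)}du}{\int_{-\rho}^{\rho}e^{\mathcal L(\hat x+u)}du}\le\frac{\int_0^\xi e^{-Ku^2/2}du}{\int_0^\rho e^{-Ku^2/2}du}=\frac{\Psi(\xi^2K)}{\Psi(\rho^2K)}\le\frac{\Psi(\xi^2K)}{\Psi(D^2\kappa)} .$$

The density g varies by a factor 1 + o(1) on this interval, uniformly in its location in Y. So on 𝓖 the last ratio bounds P(𝓐 | 𝓕) up to a factor 1 + o(1). Since Ψ is concave, Jensen's inequality yields

$$1-\delta-o(1)\le\Psi(\xi^2I_*\,EN+\kappa)\big/\Psi(D^2\kappa).$$

Pass to the limit along the sequence, then let D → ∞, and then κ → 0. Since Ψ(z²) = 1 − δ, the claim follows. □

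For the statements at fixed ε, define for j ≥ 1

$$\mathcal B_j=\{2^{-j-1}<U_i\le2^{-j}\},\quad t_j=E[N\mid\mathcal B_j],\quad E_j=\{(1-\varepsilon)2^{-j-1}\le\hat r_i/n\le(1+\varepsilon)2^{-j}\}.$$

The argument for (2) gives P(E_j | 𝓑_j) ≥ 1 − δ − o(1) for each fixed j. There is an integer L = L(ε) such that E_j and E_{j′} are disjoint whenever |j − j′| ≥ L.

We use the standard change of measure (see [13]). Suppose only Xᵢ is changed, and each review of i then has relative entropy at most γ. The two laws of the transcript have relative entropy at most γ E N, with the expectation under the first law. By convexity this extends to mixtures over Xᵢ. It also bounds kl(p, p′) for the two probabilities p, p′ of any event.

**Proof of Theorem 4.1:** If the lower limit is finite, choose a sequence of mechanisms attaining it with nε² → ∞. Partition a compact subinterval of (0, 1), and apply Lemma 5.1 to each piece with I_* the maximum of I(Q(s)) on that piece. Sum the bounds, refine the partition, and enlarge the subinterval. This gives the first claim.

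For the second claim, take j > L. On 𝓑_j and on 𝓑_{j−L} the score of i is nonnegative. Since α ≥ 1, the respective thumbs-down probabilities satisfy p ≤ p′ ≤ 2^{L−j} ≤ 1/2. Hence

$$\mathrm{kl}(p,p')\le\frac{(p'-p)^2}{p'(1-p')}\le2^{L+1-j}.$$

The event E_j has probability at least 1 − δ − o(1) given 𝓑_j, and at most δ + o(1) given 𝓑_{j−L}. So 2^{L+1−j}t_j ≥ kl(1 − δ, δ) − o(1). Each fixed j > L thus contributes at least the same positive constant to E N ≥ Σ2^{−j−1}t_j as n → ∞, and the bandwidth diverges. □

**Proof of Theorem 4.2:** Part (b) follows from Lemma 5.1 as above, now with I_* = I₀ and with bandwidth E N/2.

For (a), suppose the bandwidth is bounded along a subsequence of n. Then Σ2^{−j}t_j is bounded. Pass to a further subsequence along which each t_j converges to some t̄_j. By Fatou's lemma, Σ2^{−j}t̄_j < ∞.

The function u′ ↦ kl(f(u), f(u′)) and its derivative vanish at u′ = u, and its second derivative is at most Λ. It is therefore at most Λ(u − u′)²/2.

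Fix J, and let p_j be the probability of E_j when Xᵢ is set to q_J and the other scores keep their law. For j < J, the score of i on 𝓑_j lies in [q_j, q_J]. Using kl(p, p′) ≥ p log(1/p′) − log 2, we get

$$(1-\delta-o(1))\log(1/p_j)-\log2\le\tfrac12\Lambda\,t_j\,(q_J-q_j)^2 .$$

No outcome belongs to more than L of the events E_j, so Σp_j ≤ L. For large n the coefficient on the left is at least (1 − δ)/2. Letting n → ∞ gives

$$\sum_{j<J}\exp\Big(-\frac{\Lambda\bar t_j}{1-\delta}(q_J-q_j)^2\Big)\le L\cdot4^{1/(1-\delta)}$$

for every J. Thus (T) holds with T_j = Λt̄_j/(1 − δ). □

### 5.2 The knockout

**LEMMA 5.2.** *Assume (T) and let β ∈ (0, 1). There is a constant C_β, independent of ε < 1/2 and η ≤ 1/64, with the following property. For suitable A, v₀, d_\* and all large n, the knockout estimates each rank r ≤ 4ηn within εr with probability at least 1 − β. Its bandwidth is at most*

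$$C_\beta\Big(\varepsilon^{-2}\int_0^\eta\lambda^2+\log(1/\varepsilon)\Big)+o(1).$$

**Proof:** Name the items by their true ranks. Item a has score x_a and percentile U_(a). Put β′ = β/12 and θ = ε/100. By Chernoff's bound and a union bound, there is v₀ ≥ 100, depending only on ε and β, such that the event

$$|nU_{(v)}/v-1|\le\theta\quad\text{for all }v_0\le v\le n \tag{3}$$

has probability at least 1 − β′. In Steps 1 and 2 we condition on scores satisfying (3).

Given S_j, the winning fraction of item a in round j has mean τ_j(x_a), where

$$\tau_j(x)=\frac1{n_j}\sum_{y\in S_j}f(x-x_y).$$

By Hoeffding's inequality, two members whose means differ by at least γ are put in the wrong order with probability at most exp(−d_jγ²/2).

*Step 1: good items advance.* Let j < j* and h ∈ {n_j/256, n_j/8}, so that h ≥ 4v₀. Let a ∈ S_j with a ≤ h, and put Δ = x_a − Q(1.9h/n).

At least h − 1 ≥ n_j/512 members have rank within S_j in (2h, 3h]. Their true ranks exceed 2h, so by (3) their scores are at most Q(1.9h/n). Let a′ be any member whose rank within S_j exceeds 3h. Against each of those members, a wins with probability at least f(Δ) and a′ with probability at most 1/2. Hence

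$$\tau_j(x_a)-\tau_j(x_{a'})\ge\frac{f(\Delta)-1/2}{512}\ge c\min(\Delta,1).$$

If P_j(a) > 4h, then at least h − 1 such members a′ are placed ahead of a. By Markov's inequality,

$$P\big(P_j(a)>4h\mid S_j\big)\le512\exp\big(-c\,d_j\min(\Delta,1)^2\big). \tag{4}$$

We bound Δ in two ways. First, U_(a) ≤ 1.1h/n and h/n ≥ 2^{−j−9}, so (1) gives Δ ≥ c/λ_j. Second, define J by 2^{−J−1} < 1.1 max(a, v₀)/n ≤ 2^{−J}. Then x_a ≥ q_J and J ≥ j + 2. Also Q(1.9h/n) ≤ q_{j+9}, so Δ ≥ q_J − q_{j+9}. Set

$$y_j=\min\{2\log(j+2),\ T_{j+9}(q_J-q_{j+9})^2\}$$

when j + 9 < J, and y_j = 0 for the at most eight other values of j ≤ J − 2. By (T), Σ_j e^{−y_j} ≤ C.

Considering the cases Δ ≥ 1 and Δ < 1 separately, the definition of d_j gives

$$d_j\min(\Delta,1)^2\ge cA(1+y_j)\log(1/\varepsilon).$$

For large A, the bounds (4), summed over j and both values of h, total at most Cε^{cA} ≤ β′ε. This choice of A does not depend on ε or η. So with probability at least 1 − β′ε, item a has both of the following properties:

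- (i) it survives every round j < j* with n_j ≥ 8a;
- (ii) P_j(a) ≤ n_j/64 in every round j < j* with n_j ≥ 256a.

*Step 2: positions are accurate at the right scale.* Fix r ≤ 4ηn, and let j° be the last j ≤ j* with n_j ≥ 16r. Call S_j *good* if it contains r and misses at most εr/4 of the items 1, …, r. By Step 1 and Markov's inequality, except with probability 5β′, item r satisfies (ii) and S_j is good for all j ≤ j°.

At most four rounds j < j* have 16r ≤ n_j < 256r. Consider one of them, with S_j good. Then r > 4v₀ and 2^{−j} ≤ 2^{11}η, so d_j ≥ Aλ_j²/ε².

By (1), the interval Z = [Q(3r/n), Q(r/(4n))] has length at most (log 12)/λ(1/2). It contains the scores of all items in (r/2, r], and at least r/4 ≥ n_j/1024 of these belong to S_j. Hence τ_j′ ≥ c on Z.

Call a member a *far* if |a − r| ≥ εr/4, and put t = min(|a − r|/r, 1/2). For a far member, t ≥ 25θ. By (3), one of the two intervals

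$$\big[(1+\tfrac t4)\tfrac rn,\ (1+\tfrac t2)\tfrac rn\big],\qquad\big[(1-\tfrac t2)\tfrac rn,\ (1-\tfrac t4)\tfrac rn\big]$$

lies between U_(a) and U_(r). (If a < v₀, use U_(a) ≤ U_(v₀).) Its image under Q lies in Z. Since r/(4n) ≥ 2^{−j−11}, this image has length at least ct/λ_j by (1). Thus |τ_j(x_a) − τ_j(x_r)| ≥ ct/λ_j.

The expected number of far members ordered wrongly relative to r is therefore at most

$$2\sum_{v\ge1}e^{-cAv^2/(\varepsilon r)^2}+256\,r\,e^{-cA/\varepsilon^2}\le\frac{C\varepsilon r}{\sqrt A}.$$

For large A, this number is at most εr/4 except with probability β′. In that case missing items, far members, and the remaining members each move r by at most εr/4 in either direction. So |P_j(r) − r| ≤ 3εr/4.

*Step 3: the last round.* This round matters only if j° = j*, in which case r < 1024v₀. The first 1024v₀ + 1 values nU_(v) converge in law to the first points of a Poisson process. So there is ζ ∈ (0, 1) such that, for large n, with probability at least 1 − β′,

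$$U_{(1)}\ge\zeta/n\qquad\text{and}\qquad U_{(v+1)}\ge e^{\zeta}U_{(v)}\ \text{ for all }v\le1024v_0 .$$

By (1), the score of r then differs from every other score by at least ζ/λ(ζ/n). Take d_* to be an odd integer just above C′λ(ζ/n)², with C′ a large constant depending on ε and β. All majorities involving r are then correct except with probability β′. If S_{j*} is good, this gives |P_{j*}(r) − r| ≤ εr/4.

*Step 4: conclusion.* Outside events of total probability at most 12β′ = β, all of the above hold. By (ii), the estimate of r is not fixed in a round j < j* with n_j ≥ 256r. If j° < j*, then n_{j°} < 32r, so P_{j°}(r) ≥ r/2 > n_{j°}/64. In all cases the estimate is fixed by round j°, and it equals one of the accurate positions from Steps 2 and 3.

For the cost, monotonicity gives

$$2^{-j}\lambda_j^2\le2^{12}\int_{2^{-j-12}}^{2^{-j-11}}\lambda^2 .$$

Together with (T) and H < ∞, this bounds Σ2^{−j}d_j as claimed. The last round uses O(λ(ζ/n)²) games. This is o(n), because sλ(s)² ≤ ∫₀ˢ λ² → 0 as s → 0. □

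### 5.3 The league

Given κ and δ, fix β > 0 so small that

$$2\Phi\big(-(1-\beta)^3\sqrt{1+\kappa}\,z\big)\le\delta-5\beta .$$

This is possible because 2Φ(−z) = δ. Note that β < δ/5.

**LEMMA 5.3.** *Assume H < ∞. There is B, independent of η, with the following property. For every η ≤ 1/64 there is k such that, for all small ε and suitable M, the league on one block of independent items satisfies:*

*(a) For every item i and every s ∈ (0, 1), given Uᵢ = s, with probability at least 1 − δ + 2β one of the following occurs: i is promoted and s ≤ 3η; or i is not promoted, s ≥ η, and |ŝᵢ − s| ≤ (1 − β)εs.*

*(b) The bandwidth is at most k + 2 + ε⁻²[(1 + κ)z²H/(2I₀) + 3ηB].*

**Proof:** The items of a row lie in different columns. Their pairs (Uᵢ, Wᵢ) are therefore independent, and Wᵢ is Binomial(k, ψ(s)) given Uᵢ = s. Given all the win counts in a row, its percentiles are independent with laws π_{Wᵢ}.

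*The qualifying round.* Let γ ≤ η/2 be small. The extended inverse ψ⁻¹ is uniformly continuous on [0, 1]. So for large k, uniformly in s, we have |s_{Wᵢ} − s| ≤ γ with probability at least 1 − β. On this event a promoted item has s ≤ 3η, every other item has s ≥ η, and a low item has s ≥ 3/4. It remains to show that, for each w with |s_w − s| ≤ γ, a middle or low item fails with conditional probability at most δ − 3β.

*Middle items.* The density of π_w is proportional to exp(−k·kl(ψ(s_w), ψ(t))). By Pinsker's inequality and compactness, there are c₁, γ₁ > 0, independent of k and of the middle value w, with the following property. The relative entropy in the exponent is at least 2c₁ when |t − s_w| > γ, and at most c₁ when |t − s_w| ≤ γ₁. Hence π_w gives mass at most e^{−c₁k}/(2γ₁) to {|t − s_w| > γ}.

We also have

$$|\psi_w'(s')|=\frac1{s'\lambda(s')}\int f'(Q(s')-Q(t))\,\pi_w(dt).$$

Choose γ small and then k large. By uniform continuity on [η, 1 − η], whenever |s′ − s_w| ≤ 2γ,

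$$|\psi_w'(s')|\ge\frac{(1-\beta)f'(0)}{s'\lambda(s_w)}\qquad\text{and}\qquad\tfrac14\le\psi_w(s')\le\tfrac34 .$$

Let ε ≤ min(γ, β). Moving from s to either of s(1 ± (1 − β)ε) then changes ψ_w by at least (1 − β)³f′(0)ε/λ(s_w).

If i is placed in a division, its opponents have independent percentiles with law π_w. So Vᵢ is exactly Binomial(D_w, ψ_w(s)), and Vᵢ/D_w has standard deviation at most 1/(2√D_w). Since 2f′(0) = √I₀, the change just computed is at least (1 − β)³√(1 + κ) z standard deviations. By the Berry–Esseen theorem, for small ε and uniformly in s and w, the estimate fails with probability at most δ − 4β.

As M → ∞, the number of items in the row with w wins tends to infinity in probability. So for large M, item i is left out of the divisions with probability at most β.

*Low items.* Let x = Q(s′) with s′ ≥ 1/2, and put a = Q(1/4) − Q(1/2). For y ∈ [x, x + a], we have Ḡ(y) ≥ 1/4, and the hazard rate at y is at least g(x). Thus g(y) ≥ g(x)/4, and

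$$|\psi'(s')|=\frac1{g(x)}\int f'(x-y)g(y)\,dy\ge\frac{f(0)-f(-a)}4=:c_0 .$$

Take B = 4/(c₀²β) and M > d. The opponents of a low item are independent of its column, so Vᵢ is Binomial(d, ψ(s)). By Chebyshev's inequality, |Vᵢ/d − ψ(s)| ≤ c₀ε/4 except with probability β ≤ δ − 3β. On this event |ŝᵢ − s| ≤ ε/4 ≤ (1 − β)εs. This proves (a).

*Cost.* Per item, the columns cost k/2, a division costs D_w/2, and a low item costs d. As k → ∞, s_{Wᵢ} − Uᵢ → 0 in probability. Therefore

$$E\big[\lambda(s_{W_i})^2\mathbf 1\{i\text{ is middle}\}\big]\to\int_{2\eta}^{1-2\eta}\lambda^2<H,\qquad P(i\text{ is low})\to2\eta .$$

Taking k large gives (b). □

**Proof of Theorem 4.3:** By Theorem 4.2, only the upper bound under (T) remains. Proposition 3.1 gives H < ∞. Use the parameters of Lemmas 5.2 and 5.3 with the β fixed above. The block size b = (k + 1)M does not depend on n, so the item of rank r lies outside all blocks with probability O(1/n).

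Condition on item i of a block having rank r and percentile s. The indicators of which other items in its block are better than i form a sample without replacement from n − 1 items, of which r − 1 are better. If we condition only on Uᵢ = s, these indicators are independent with mean s. Given the indicators, the percentiles have the same law in both cases. The two laws of the block thus differ in total variation by at most

$$\frac{b^2}{n-1}+b\,\Big|\frac{r-1}{n-1}-s\Big| .$$

Since max_r |U_(r) − r/n| → 0 in probability, Lemma 5.3(a) applies to the item of rank r, with s = U_(r). The loss in probability is o(1), uniformly in r. At a further loss of o(1), we may assume |s − r/n| ≤ βεη/4.

If the item is not promoted, then s ≥ η and |ŝ − s| ≤ (1 − β)εs, which together imply |nŝ − r| ≤ εr. If it is promoted, then s ≤ 3η, so r ≤ 4ηn. For such r the knockout estimate fails with probability at most β. The total failure probability is at most δ − β + o(1), so the mechanism is (ε, δ)-accurate for all large n.

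Adding the two bandwidths gives

$$\limsup_{\varepsilon\to0}\varepsilon^2\mu^+(\varepsilon,\delta)\le(1+\kappa)\frac{z^2H}{2I_0}+3\eta B+C_\beta\int_0^\eta\lambda^2 .$$

Neither B nor C_β depends on η. Let η → 0 and then κ → 0. Finally, μ⁺ is nonincreasing in ε, so it is finite for every ε. □

## 6. RELATED WORK

The closest work is [3]. The model, the multiplicative criterion, the use of geometrically spaced percentiles, and the principle of comparing items of similar score all come from that paper.

Later work on active ranking mostly fixes an instance and asks for an answer that is correct as a whole. Heckel et al. [8] partition items into groups of prescribed sizes, and Heckel et al. [9] allow a limited number of mistakes in the top k. Katariya et al. [12] study coarse ranking with a tolerance on the means. The bounds in [8, 9, 12] are tight up to logarithmic factors, and the upper bounds contain a factor logarithmic in the number of items. They therefore do not decide when the bandwidth is bounded. Falahatgar et al. [5] find a near-best item with linearly many comparisons, where the tolerance is on winning probabilities rather than ranks. Goldberger and Rudi obtain the exact constant for top-k identification as δ → 0 [6], and study how to combine ratings with comparisons [7]. Our guarantee is per rank and uses a prior on the scores, so it does not subsume these results.

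Several of our tools are borrowed. The knockout adapts median elimination [4] and sequential halving [11]. Scoring an item against random opponents is the Borda reduction [10], and grouping players by their record is the idea behind Swiss tournaments. Lemma 5.1 is an analogue, for adaptively chosen binary reviews, of the theorem of Stein and Wald [14] that sequential sampling does not improve fixed-width estimation of a normal mean; see also Wolfowitz [15]. Condition (T) expresses the cost of sharing one failure probability among many scales. Chen and Li [2] identified this effect in best-arm identification as gap entropy, and their conjecture was recently proved in [1, 16].

## 7. CONCLUSIONS

For known score distributions with nondecreasing hazard rate and the review models of Section 3.1, we characterized when pairwise comparisons estimate every rank to within a multiplicative error at bounded bandwidth. In that case we found the optimal bandwidth to leading order as n → ∞ and then ε → 0, and showed that thumbs need at least twice as much.

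Our mechanism works on a static collection and uses knowledge of f and g. It would be interesting to reach the same constant when these are unknown, or when items arrive over time as in the queue proposed in [3]. We also leave open whether the first bound of Theorem 4.1 is attained by a thumb-based mechanism.
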